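# FORGETTING THE PRIOR IN MARKOVIAN DECISION MODELS

Claude

*Autonomous unpublished manuscript*

In a decision model with incomplete information, every prior admits a nearly optimal plan that uses only the time and the current posterior. We ask when one such plan serves a whole family of priors. For finite action sets and bounded total rewards, an analytic family has this property in every model if and only if it is dominated. In particular, one plan serves all priors when the concealed state space is countable. Even then the time cannot be discarded: in a model with two actions and value one, every plan based on the posterior and a finite memory earns arbitrarily little for some prior.

*AMS 2020 subject classifications.* Primary 90C40; Secondary 60G40, 62C10, 28A05.
*Key words and phrases.* Concealed state space, posterior, uniformly optimal plan, dominated family.

**0. Introduction.** Rhenius [10] and Yushkevich [14] showed, for general state spaces, that a decision model with a concealed state is equivalent to a completely observed model in which the posterior replaces that state. Theorem 7 of [10] concludes that any plan can be matched by a sequence of maps from posteriors to actions. This is often read as saying that the prior may be forgotten once the posterior is known.

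In that theorem, however, the maps are chosen after the starting distribution is fixed, and they may depend on it. Can they be chosen first? That is, can decision makers with different priors all do nearly optimally while acting alike whenever they hold the same posterior at the same time?

With finitely many actions and discounted or nonpositive rewards they can, because maximizing in the optimality equation is optimal (Blackwell [1], Strauch [12]). Feinberg, Kasyanov and Zgurovsky [5] treat larger action spaces under continuity assumptions. With undiscounted positive rewards, such as the probability of reaching a goal, a maximizing plan may postpone the reward forever.

The closest earlier results concern complete information. Ornstein [9] proved that positive models with countably many states have uniformly good stationary plans, and he gave an uncountable counterexample. Blackwell and Ramakrishnan [2] gave a Borel counterexample. On Borel spaces there are plans that are good almost everywhere for a given measure (Sudderth [13], Frid [6]). Plans that are good everywhere were obtained by Dubins and Sudderth [4] and by Schäl and Sudderth [11] when the transition laws are absolutely continuous with respect to one measure. These results do not answer our question. The posteriors form an uncountable set, and without observations their transition laws are point masses.

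In Section 2 we construct a single Markov plan that is ε-optimal for every prior in a dominated family. No continuity or domination is asked of the transition laws. In Section 3 we show that domination is also necessary, which gives the main result, Theorem 6. The proof uses a compact, completely observed model in which Markov plans, and not only stationary ones, fail to be uniformly good. We know of no earlier example of this with bounded total rewards. Section 4 shows that Ornstein's theorem fails for countably many *concealed* states, but holds on every σ-compact family of priors.

**1. Definitions.** We use the setting of Theorem 7 of [10]. A *model* has an observed space $Z$, a concealed space $Z'$ and an action set $A$. If action $a$ is taken at time $n$ in the concealed state $z'$, the reward is $r_n(z',a)$, where $r_n$ is measurable. The next observation and concealed state are drawn from a transition probability $q_n(z',a;\cdot)$ on $Z\times Z'$. The model is *stationary* if $q_n$ and $r_n$ do not depend on $n$.

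Let $V$ be the set of probability measures on $Z'$, with the σ-algebra generated by the maps $v\mapsto v(C)$. We use the variation norm $\|v-u\|=\sup_{|h|\le1}|\int h\,d(v-u)|$.

The process may be started at any time $n$, with the concealed state distributed according to any $v\in V$. A *plan* $\Pi$ chooses each action, possibly at random, as a measurable function of the actions and observations so far. The corresponding expectation is $E^\Pi_{n,v}$. For $n=1$ we omit $n$ and call $v$ the *prior*.

ASSUMPTIONS. Every model is required to satisfy the following.

(i) The σ-algebra of $Z$ is countably generated, and $Z'$ is standard Borel.

(ii) $A$ is finite.

(iii) $E^\Pi_{n,v}\sum_{m\ge n}|r_m|\le1$ for all $n$, $v$ and $\Pi$.

Any other finite bound in (iii) reduces to this one by scaling. The *value* is
$$U_n(v)=\sup_\Pi E^\Pi_{n,v}\sum_{m\ge n}r_m .$$

We take the following facts from Sections 3 and 4 of [10]. There is a measurable recursion, independent of the prior and the plan, that computes $v_{n+1}$ from $(v_n,a_n,z_{n+1})$. Under every plan, $v_n$ is the conditional law of $z'_n$ given the observed history. Given that history and $a_n$, the posterior $v_{n+1}$ has law $p_n(v_n,a_n;\cdot)$ for a fixed transition probability $p_n$, and the expected reward is $s_n(v_n,a_n)$, where
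$$s_n(v,a)=\int r_n(z',a)\,v(dz').$$

A *Markov plan* is a sequence $g=(g_n)$ of measurable maps $g_n:V\to A$. A *randomized* Markov plan has transition probabilities instead of maps. The plan is *stationary* if $g_n$ does not depend on $n$. Once a prior $v$ is fixed, the recursion turns $g$ into a plan in the earlier sense, whose expected total reward we denote by $F_g(v)$. We call $g$ *ε-optimal on* $K\subset V$ if
$$F_g(v)\ge U_1(v)-\varepsilon\qquad\text{for all }v\in K .$$

A family $K$ is *dominated* if all its members are absolutely continuous with respect to one probability measure $\mu$. Since $L^1(\mu)$ is separable, $K$ is then separable in norm.

Finally, the *regret* of an action is
$$\ell_n(v,a)=U_n(v)-s_n(v,a)-\int U_{n+1}\,dp_n(v,a;\cdot).$$
Lemma 1 will show that it is well defined and nonnegative. Summing over time gives, for every plan and every bounded stopping time $\tau$ of the observed history,
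$$U_1(v)=E^\Pi_v\Big[\sum_{n<\tau}(s_n+\ell_n)(v_n,a_n)+U_\tau(v_\tau)\Big]. \tag{1}$$
A good plan must therefore keep the total regret small and must also leave little value uncollected.

**2. Dominated families of priors.** The *model with deadline* $L$ has the rewards $r_n^L=r_n$ for $n<L$ and $r_n^L=\min(r_n,0)$ for $n\ge L$. Let $s_n^L$ be its expected rewards and $W_n^L$ its value.

LEMMA 1. (a) *The functions $U_n$ and $W_n^L$ take values in $[-1,1]$ and are 1-Lipschitz in norm. Moreover $W_L^L\le0$, and $W_n^L$ increases to $U_n$ as $L\to\infty$.*

(b) *These functions are measurable, and*
$$W_n^L(v)=\max_a\Big[s_n^L(v,a)+\int W^L_{n+1}\,dp_n(v,a;\cdot)\Big],\qquad \min_a\ell_n(v,a)=0. \tag{2}$$

PROOF. By (iii), the total reward of a fixed plan has the form $\int\alpha\,dv$ with $|\alpha|\le1$, with or without a deadline. This gives the bounds and the Lipschitz property. Clearly $W_L^L\le0$. For a fixed plan, the reward with deadline $L$ increases to the reward without a deadline. Interchanging two suprema completes (a).

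For $N\ge L$ let $W_n^{L,N}$ be the value when, in addition, all rewards from time $N$ on are deleted. By backward induction these functions are measurable and satisfy the first equation of (2) for $n<N$. As $N\to\infty$ they decrease to functions $\widetilde W_n\ge W_n^L$. Since $A$ is finite, the $\widetilde W_n$ satisfy the same equation.

Now use a maximizing action in that equation at every step. As $\widetilde W_N\le0$ for $N\ge L$, this plan satisfies
$$\widetilde W_n(v)\le E_{n,v}\sum_{n\le m<N}r_m^L\qquad(N\ge\max(L,n)).$$
Letting $N\to\infty$ gives $\widetilde W_n=W_n^L$. The assertions about $U_n$ follow by letting $L\to\infty$. ∎

Let $D_n^L=U_n-W_n^L$ be the loss caused by the deadline. It takes values in $[0,2]$, is 2-Lipschitz, and decreases to $0$ as $L\to\infty$. The next lemma controls this loss along the process, uniformly over plans. Estimates of this kind are familiar from the study of incorrect priors; see Kara and Yüksel [7].

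LEMMA 2. *For every $u\in V$ and every $n$ there are numbers $d_n^L(u)$, tending to $0$ as $L\to\infty$, such that for all priors $v$ and all plans $\Pi$*
$$E_v^\Pi D_n^L(v_n)\le d_n^L(u)+6\|v-u\|.$$

PROOF. Let $u_n$ and $v_n$ be computed from the same observed history, starting from $u$ and $v$ respectively. Put
$$d_n^L(u)=\sum_{\alpha\in A^{n-1}}E_u^\alpha D_n^L(u_n),$$
where $E_u^\alpha$ refers to the prescribed sequence of actions $\alpha$. This finite sum tends to $0$ by bounded convergence.

Let $P$ and $Q$ be the laws of the observed history at time $n$ under the same plan $\Pi$, for the priors $v$ and $u$. The joint laws of the history and $z_n'$ are $P\otimes v_n$ and $Q\otimes u_n$. They are the images of $v$ and $u$ under one transition probability. Hence their distance is at most $\|v-u\|$, and so is $\|P-Q\|$. Since $Z'$ is countably generated,
$$\int\|v_n-u_n\|\,dP=\|P\otimes v_n-P\otimes u_n\|\le\|P\otimes v_n-Q\otimes u_n\|+\|Q-P\|\le2\|v-u\|.$$
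Consequently
$$\int D_n^L(v_n)\,dP\le\int D_n^L(u_n)\,dP+4\|v-u\|\le\int D_n^L(u_n)\,dQ+6\|v-u\|.$$
The last integral is at most $d_n^L(u)$, because $\Pi$ gives each action probability at most one. ∎

THEOREM 3. *Let $K\subset V$ be dominated. For every $\varepsilon>0$ there is a Markov plan that is ε-optimal on $K$.*

PROOF. Assume $\varepsilon\le1$, and let $u^1,u^2,\dots$ be dense in $K$. Choose deadlines $1=L_0<L_1<\cdots$ successively so that
$$d^{L_j}_{L_{j-1}}(u^i)\le1/j\qquad(i\le j). \tag{3}$$
For $L_{j-1}\le n<L_j$ write $L=L_j$ and define $g_n(v)$ as follows, breaking ties by a fixed order on $A$.

(α) If $D_n^L(v)<\varepsilon$, take an action attaining the maximum in (2).

(β) Otherwise take an action with regret zero.

Thus the plan aims at the next deadline if this costs less than $\varepsilon$, and otherwise preserves the value. For $a=g_n(v)$ we have
$$\ell_n(v,a)+\int (D^L_{n+1}\wedge\varepsilon)\,dp_n(v,a;\cdot)\le D_n^L(v)\wedge\varepsilon . \tag{4}$$
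In case (β) this is immediate. In case (α) it follows from
$$D_n^L(v)=\ell_n(v,a)+\int D_{n+1}^L\,dp_n(v,a;\cdot), \tag{5}$$
which holds for every maximizer in (2) when $n<L$.

Fix a prior $v\in K$, let $E$ denote expectation under $g$, and put
$$e_j=E\big[D^{L_j}_{L_{j-1}}(v_{L_{j-1}})\wedge\varepsilon\big].$$
Summing (4) between consecutive deadlines yields
$$E\sum_{L_{j-1}\le n<L_j}\ell_n(v_n,a_n)+E\big[D^{L_j}_{L_j}(v_{L_j})\wedge\varepsilon\big]\le e_j . \tag{6}$$
Since $D_n^L$ decreases in $L$, the second term is at least $e_{j+1}$. The inequalities therefore telescope, and
$$E\sum_{n\ge1}\ell_n(v_n,a_n)\le e_1\le\varepsilon . \tag{7}$$

Next apply Lemma 2 to the plan determined by $g$ and this particular $v$. With (3) it gives $\limsup_j e_j\le6\|v-u^i\|$ for every $i$, so $e_j\to0$. From $W_L^L\le0$ and $U_L\le1$ we obtain $\varepsilon U_L\le D_L^L\wedge\varepsilon$. Thus (6) also gives
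$$E\,U_{L_j}(v_{L_j})\le e_j/\varepsilon\longrightarrow0. \tag{8}$$
Insert (7) and (8) into (1) with $\tau=L_j$, and let $j\to\infty$. The result is $U_1(v)\le F_g(v)+\varepsilon$. ∎

**3. Necessity of domination.** We first construct a completely observed stationary model with $A=\{0,1\}$. Let $X$ be the set of infinite binary trees whose nodes are labelled by a number in $[0,1]$ or by an additional isolated point $*$. In the product topology $X$ is a compact metrizable space. Write $\langle p;x^0,x^1\rangle$ for the tree with root label $p$ and subtrees $x^0,x^1$.

The states are the trees and an absorbing state $\dagger$. From $\langle p;x^0,x^1\rangle$ with $p\in[0,1]$, action $a$ leads to $x^a$ with probability $p$ and to $\dagger$ otherwise. A tree with root label $*$ pays $1$ and leads to $\dagger$. There are no other rewards. We call this the *tree model*.

Its value $U(x)$ is the supremum of the rewards of the countably many finite action sequences. Hence $U$ is measurable, and a nearly optimal sequence can be selected measurably. Let $X_1=\{x:U(x)=1\}$.

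The next proof takes from Ornstein's counterexample [9] the idea of placing a small risk in front of nearly worst states. A plan that knows the time can protect itself against this by accepting only rapidly decreasing risks. We show that it then waits forever too often.

LEMMA 4. *In the tree model, let the action be drawn with probabilities that depend only on the time and the state, measurably or not. Let $J_n(x)$ be the total reward from $x$ at time $n$. Then $\inf_{x\in X_1}J_n(x)=0$ for every $n$.*

PROOF. Only countably many states can be reached from $x$, so $J_n(x)$ is defined. Let $c_n$ be the infimum in question. For every tree $y$,
$$J_n(\langle p;y,y\rangle)=pJ_{n+1}(y).$$
Taking $p=1$ shows that $c_n\le c_{n+1}$. Suppose that $c=\lim c_n>0$, and choose $n_2<n_3<\cdots$ with $c_{n_i}\ge c(1-4^{-i})$.

For $n_i\le m<n_{i+1}$ put $\theta_m=1-2^{1-i}$. Since $c_{m+2}\le c$, there is $y_m\in X_1$ with
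$$\theta_mJ_{m+2}(y_m)\le c(1-2^{-i}). \tag{9}$$
The equations
$$x_m=\big\langle1;\ x_{m+1},\ \langle\theta_m;y_m,y_m\rangle\big\rangle\qquad(m\ge n_2)$$
determine trees $x_m$. They belong to $X_1$ because $\theta_m\to1$. In state $x_m$ at time $m$, action $0$ waits, while action $1$ yields the left side of (9).

Let $\pi_i$ be the probability that the plan, started in $x_{n_i}$ at time $n_i$, uses action $1$ before time $n_{i+1}$. By (9),
$$c(1-4^{-i})\le J_{n_i}(x_{n_i})\le\pi_i\,c(1-2^{-i})+(1-\pi_i)\,c,$$
so $\pi_i\le2^{-i}$. The plan depends only on time and state. Hence, started in $x_{n_2}$ at time $n_2$, it ever uses action $1$ with probability at most $\sum_{i\ge2}\pi_i\le\frac12$. Waiting forever earns nothing, so $J_{n_2}(x_{n_2})\le c/2$. This contradicts $c_{n_2}\ge15c/16$. ∎

The next lemma lets us place the tree model behind any undominated analytic family. Its proof is a Cantor construction of the kind used for orthogonal measures by Burgess and Mauldin [3]. The facts about Borel and analytic sets that we use are in Kechris [8].

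LEMMA 5. *Let $K$ be an analytic, undominated set of probability measures on a standard Borel space $Y$. There are $\delta>0$ and a measurable map $h:Y\to\{0,1\}^{\mathbb N}$ such that for every $t\in\{0,1\}^{\mathbb N}$ some $v\in K$ satisfies $v\{h=t\}\ge\delta$.*

PROOF. The space $Y$ is uncountable, so we may identify it with the Cantor space. Let $M$ be the space of measures on $Y$ of mass at most one, with the weak topology. Write $K=\varphi(\mathbb N^{\mathbb N})$ with $\varphi$ continuous.

By induction on the countable ordinals $\alpha$ we choose $\xi_\alpha\in\mathbb N^{\mathbb N}$ and $\lambda_\alpha\in M$. Some probability measure $\mu_\alpha$ dominates all $\varphi(\xi_\beta)$ with $\beta<\alpha$. Choose $\xi_\alpha$ so that $\varphi(\xi_\alpha)$ has a nonzero singular part with respect to $\mu_\alpha$, and let $\lambda_\alpha$ be that part.

The $\lambda_\alpha$ are mutually singular. For some $\delta>0$, uncountably many of them have mass at least $2\delta$. After deleting countably many of the corresponding pairs $(\xi_\alpha,\lambda_\alpha)$, we obtain a nonempty set $S\subset\mathbb N^{\mathbb N}\times M$ without isolated points.

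Fix a complete metric bounded by $1$ on this product, and let $O_\emptyset$ be the whole space. For $n\ge1$ we construct open sets $O_\sigma$, $\sigma\in\{0,1\}^n$, and a partition of $Y$ into clopen sets $C_\sigma$, $\sigma\in\{0,1\}^n$. Each $O_\sigma$ is to meet $S$, to have diameter at most $2^{-n}$, and to have its closure inside the set belonging to the predecessor of $\sigma$. In addition we require
$$\lambda(Y\setminus C_\sigma)<\delta2^{-n}\qquad\text{for all }(\xi,\lambda)\in O_\sigma. \tag{10}$$

Given level $n-1$, choose $2^n$ distinct points of $S$, two in each open set of that level. Their measures are mutually singular. So there are disjoint compact sets, one for each measure, outside which that measure has mass less than $\delta2^{-n}$. Separate these compact sets by a clopen partition. Since $\lambda\mapsto\lambda(C)$ is continuous for clopen $C$, small enough neighbourhoods of the chosen points serve as the $O_\sigma$.

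Let the $n$th digit of $h(y)$ be the last digit of the word $\sigma\in\{0,1\}^n$ with $y\in C_\sigma$. Given $t$, let $(\xi,\lambda)$ be the point common to all $O_{t|n}$. It is a limit of points of $S$, so $\lambda\le\varphi(\xi)$ and $\lambda(Y)\ge2\delta$. By (10) the set $\bigcap_nC_{t|n}$ has $\lambda$-measure at least $\delta$, and $h=t$ on this set. Take $v=\varphi(\xi)$. ∎

A *model over* $Y$ is a model whose concealed space contains $Y$ as a measurable subset. Probability measures on $Y$ are priors in any such model.

THEOREM 6. *For an analytic set $K$ of probability measures on a standard Borel space $Y$, the following are equivalent.*

(a) *$K$ is dominated.*

(b) *In every model over $Y$, for every $\varepsilon>0$, some Markov plan is ε-optimal on $K$.*

(c) *In every stationary model over $Y$ with two actions and rewards in $\{0,1\}$, for every $\varepsilon>0$, some randomized Markov plan is ε-optimal on $K$.*

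PROOF. By Theorem 3, (a) implies (b), and clearly (b) implies (c).

Suppose that $K$ is not dominated. The space $X$ is a continuous image of $\{0,1\}^{\mathbb N}$. So Lemma 5 gives $\delta>0$ and a measurable $h:Y\to X$ such that every $x\in X$ has $v\{h=x\}\ge\delta$ for some $v\in K$.

Let $Z'$ be the disjoint union of $Y$, $X$ and $\{\dagger\}$. From $y\in Y$ both actions lead to $h(y)$ without reward. From then on the process follows the tree model, and its state is observed.

From time $2$ on the posterior is the point mass at the current state. A randomized Markov plan $g$ therefore acts as in Lemma 4, and for $v\in K$
$$U_1(v)-F_g(v)=\int\big[U(h(y))-J_2(h(y))\big]\,v(dy).$$
The integrand is nonnegative. Choose $x\in X_1$ with $J_2(x)<\frac12$, and then $v\in K$ with $v\{h=x\}\ge\delta$. For this prior the loss exceeds $\delta/2$. As $\delta$ does not depend on $g$, (c) fails. ∎

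**4. Plans without a clock.** In this section the model is stationary and $r\ge0$, so we drop the time index from $U$, $s$, $\ell$ and $p$. If $Z'$ is countable, then $V$ itself is dominated. Ornstein's theorem suggests that the plan of Theorem 3 could then be taken stationary. The following model shows that it cannot.

A lock has an unknown *code*, a nonempty finite sequence of positive integers. Suppose that the code begins with $j$ and that key $k$ is pressed.

- If $k>j$, nothing happens.
- If $k<j$, the lock jams for good.
- If $k=j$, the first entry of the code is removed. If no entry remains, the lock opens and pays $1$.

Keys are selected with a dial that starts at $1$. Action $0$ advances the dial by one. Action $1$ presses the key shown and resets the dial to $1$. The concealed state is the pair consisting of the dial position and the remaining code, or else an absorbing state $\dagger$, entered on opening or jamming. There are no observations. Thus $Z'$ is countable and all transitions are deterministic.

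A *plan with finite memory* has a finite set of memory states. Given the posterior and the memory state, it draws the action and the next memory state by a rule that does not depend on time. The initial memory state may depend on the prior. The rule need not be measurable, since only countably many posteriors can be reached from a given prior.

THEOREM 7. *In the lock model every distribution of the code has value $1$. For every plan with finite memory and every $\varepsilon>0$, there is a distribution of the code under which the plan opens the lock with probability less than $\varepsilon$.*

PROOF. Take a finite set of codes carrying nearly all the mass, and follow what becomes of each. Always press the largest first entry among those not yet opened. None of them jams, and their total length decreases at each press. So the value is $1$.

When the dial shows $1$, we identify the posterior with a measure $x$ on the codes, of mass $|x|\le1$; the remaining mass is at $\dagger$. Pressing $k$ earns $x\{(k)\}$ and changes $x$ into a measure $T_kx$. Let $J(x)$ be the total reward of the given plan from $x$, maximized over the initial memory state. For a maximizing memory state, let $\pi_k$ be the probability that the first key pressed is $k$. Then $\sum\pi_k\le1$ and
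$$J(x)\le\sum_k\pi_k\big[x\{(k)\}+J(T_kx)\big]. \tag{11}$$

Suppose that $J(x)\ge\varepsilon$ whenever $|x|=1$. Put $t_k=\varepsilon(1-2^{-k})$ and $\rho_k=t_k-t_{k-1}$. Write $k*\nu$ for the image of a measure $\nu$ when $k$ is prefixed to every code. We construct measures $\nu_1,\nu_2,\dots$ on the codes, using the notation
$$b_k=\sum_{j\le k}j*\nu_j,\qquad y_k=b_{k-1}+\nu_k,\qquad C_k=\{x: x\ge b_{k-1},\ |x|\le1,\ J(x)\le t_k\}.$$
Here $b_0=0$ and $|b_k|=|y_k|$. The requirements are
$$y_k\in C_k,\qquad|\nu_k|\ge\rho_k,\qquad|y_k|+\rho_{k+1}>\sup_{x\in C_k}|x|. \tag{12}$$

Let $\nu_1,\dots,\nu_{k-1}$ be given. Put $\rho=\min(\rho_k,1-|b_{k-1}|)$, and let $x$ be $b_{k-1}$ plus the mass $\rho$ at the code $(k)$. Starting from $x$, keys $\ge k$ leave $b_{k-1}$ unchanged and earn at most $\rho$ altogether. The first press of a key $i<k$ earns nothing and produces exactly $y_i$. Hence $J(x)\le\rho+t_{k-1}\le t_k$, and $x\in C_k$.

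Since $t_k<\varepsilon$, our supposition forces $|x|<1$, so $\rho=\rho_k$. Choose $y_k\in C_k$ with $|y_k|\ge|x|$ and with mass close enough to the supremum in (12). Then $\nu_k=y_k-b_{k-1}$ meets the requirements.

Now let $y=\sum_{j\ge1}j*\nu_j$. For every $k$ we have $y\ge b_{k-1}$ and
$$1\ge|y|\ge|b_{k+1}|\ge|y_k|+\rho_{k+1}.$$
By (12), $y\notin C_k$, which can only mean that $J(y)>t_k$. So $J(y)\ge\varepsilon$.

On the other hand, $y$ gives no mass to codes of length one, and $T_ky=y_k$ for every $k$. Thus (11) gives $J(y)\le\sum_k\pi_kt_k<\varepsilon$, a contradiction. ∎

The theorem remains true if opening and jamming are observed. Until one of them occurs, the posterior is then $x/|x|$, which is a function of $x$.

The clock can be discarded under a condition stronger than domination. The proof follows Ornstein [9] in fixing the plan on larger and larger sets. Lemma 2 allows each step to deal with a compact set of priors instead of a single state.

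THEOREM 8. *Let the model be stationary with $r\ge0$, and let $K$ be a union of norm-compact sets $K_1,K_2,\dots$. For every $\varepsilon>0$ some stationary Markov plan is $3\varepsilon$-optimal on $K$.*

PROOF. Let $B_0=\{U\le\varepsilon\}$, let $\tau$ be the first time that the posterior lies in $B_0$, and put $\varepsilon_j=\varepsilon2^{-j}$. We construct measurable sets $B_0\subset B_1\subset\cdots$ and define a map $f$ into $A$ successively on the sets $B_j\setminus B_{j-1}$.

At step $j$ consider the following cost problem, with a constant $\kappa_j>0$ to be chosen below. The process ends without cost in $B_0$. In $B_{j-1}\setminus B_0$ the action $f(v)$ is compulsory and costs nothing. Elsewhere one may either pay $\varepsilon_j$ and quit, or pay $\ell(v,a)+\kappa_j$ and use action $a$.

The least expected cost $R_j$ lies in $[0,\varepsilon_j]$. The costs are nonnegative and the choices finite, so as in Lemma 1 the function $R_j$ is measurable and satisfies its optimality equation. Put $B_j=B_{j-1}\cup\{R_j<\varepsilon_j\}$, and on $B_j\setminus B_{j-1}$ let $f$ be the first minimizing action.

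Outside $B_j$ the function $R_j$ equals its upper bound $\varepsilon_j$. Therefore, under any plan that agrees with $f$ on $B_j\setminus B_0$,
$$R_j(v_{n\wedge\tau})+\sum_{m<n\wedge\tau}1_{B_j\setminus B_{j-1}}(v_m)\,[\ell(v_m,a_m)+\kappa_j] \tag{13}$$
is a nonnegative supermartingale. In particular, under such a plan the expected number of visits to $B_j$ before $\tau$ is at most $M_j=\sum_{i\le j}\varepsilon_i/\kappa_i$. We put $M_0=0$.

We claim that $\kappa_j$ can be chosen so that
$$R_j\le\varepsilon\varepsilon_j\quad\text{on }K_j. \tag{14}$$
Let $N\in\mathbb N$ and $\eta>0$. Lemma 2, applied to a finite $\eta/12$-net of $K_j$, gives deadlines $1=L_0<\cdots<L_N$ such that
$$E_v^\Pi D^{L_k}_{L_{k-1}}(v_{L_{k-1}})\le\eta\qquad\text{for all }v\in K_j,\text{ all }\Pi\text{ and }1\le k\le N.$$
In the round $L_{k-1}\le n<L_k$, use maximizers in (2) for the deadline $L_k$ until the posterior lies in $B_{j-1}$. For the rest of that round use $f$ where it is compulsory and actions of regret zero elsewhere. From time $L_N$ on, quit at the first opportunity.

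By (5) and optional stopping, the expected regret charged in each round is at most $\eta$. Moreover $D_L^L=U$, because $r\ge0$. So the same argument shows that, with probability at least $1-\eta/\varepsilon$, round $k$ contains a visit to $B_{j-1}$ or is followed by $v_{L_k}\in B_0$. If this happens in all rounds and $\tau>L_N$, there are at least $N$ visits to $B_{j-1}$ before $\tau$. Hence on $K_j$
$$R_j\le N\eta+\kappa_jL_N+\varepsilon_j\Big(\frac{N\eta}{\varepsilon}+\frac{M_{j-1}}N\Big).$$
Choosing $N$, then $\eta$ and the deadlines, and finally $\kappa_j$, we obtain (14).

Complete $f$ by actions of regret zero wherever it is still undefined. Use the stationary plan $f$ from a prior $v\in K_j$. By (13) for all indices, the expected regret before $\tau$ is at most $\sum_i\varepsilon_i=\varepsilon$. By (13) and (14), the process leaves $B_j$ before $\tau$ with probability at most $\varepsilon$. It visits $B_j$ only finitely often before $\tau$, almost surely, so $P(\tau=\infty)\le\varepsilon$.

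Apply (1) to $\tau\wedge L$ and let $L\to\infty$. Since $s\ge0$, $U\le1$ and $U(v_\tau)\le\varepsilon$, we get $U(v)\le F_f(v)+3\varepsilon$. ∎

For example, if $Z'=\mathbb N$, one stationary plan serves all priors with finite mean.

**5. Concluding remarks.** When all priors are admitted, the answer depends only on the cardinality of the concealed space.

THEOREM 9. *Fix a standard Borel space $Z'$, and consider all stationary models with this concealed space and $r\ge0$.*

(a) *Each of them has, for every $\varepsilon>0$, a stationary plan that is ε-optimal on $V$ if and only if $Z'$ is finite.*

(b) *Each of them has, for every $\varepsilon>0$, a Markov plan that is ε-optimal on $V$ if and only if $Z'$ is at most countable.*

PROOF. For finite $Z'$ the set $V$ is compact, and Theorem 8 applies. An infinite $Z'$ contains a copy of the lock model, the other states being made absorbing and without reward. For countable $Z'$ use Theorem 3. An uncountable $Z'$ is Borel isomorphic to $X\cup\{\dagger\}$, and Lemma 4 applies to the point priors. ∎

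Two questions are not settled here. The finiteness of $A$ enters Lemmas 1 and 2, and we do not know whether Theorem 3 holds for countably many actions. For stationary plans, σ-compactness of the family of priors is sufficient and domination is not; we have not determined the exact condition.
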